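\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ba}{\mathbf{a}}

\title{\textbf{Sharp time exponents for calibrating the mean-field binary decision model from one locked-in trajectory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what one aggregate trajectory, confined to a single lock-in, reveals about the mean-field binary decision model with heterogeneous agents. The $N$ agents follow logit dynamics with a common revision rate, a constant zeitgeist and arbitrary bounded inclinations. The lock-in is strictly stable, and only the number of agents on each side is recorded, in continuous time. Fix an integer $k\ge2$ and $\eta>0$. As $N\to\infty$, a trajectory of length between $N^{k-2+\eta}$ and $N^{k-1-\eta}$ determines the interaction strength, the revision rate and the first $2k$ moments of the agents' choice probabilities. It determines nothing else: populations that share these numbers are indistinguishable in total variation. In particular, the interaction strength can be estimated in time $N^\eta$, although the exact equilibrium law of the aggregate does not identify it when inclinations are unrestricted. A population with $k$ types of agent can be calibrated completely in time $N^{k-2+\eta}$, and for $k\ge3$ the exponent is optimal. We also find the exact limiting minimax error for every continuous feature of the model, and the time needed to detect an equilibrium that is never visited.
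\end{abstract}

\section{Introduction}

In the model of Brock and Durlauf \cite{BD}, agents choose \textit{left} or \textit{right} under an outside influence and a pressure to conform. Giving each agent a personal inclination produces the random field Ising model (RFIM), which Bouchaud proposed as a framework for collective economic behaviour \cite{Bouchaud}. With strong conformity these models have several modes, and a large population remains locked into one of them for an exponentially long time. An observer will then have one history, in one mode, and often only in aggregate form.

Holehouse and Pollitt \cite{HP} solved the model with identical agents in time and used their solution for calibration. They concluded from simulations that a single trajectory must visit both modes to be of use, and warned that one realisation need not show whether a second mode exists. They regarded calibration of the RFIM as much harder still, and ranked calibration first among their open problems. This paper asks what a trajectory that stays in one mode can reveal, under the best possible use of the data.

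Separating social influence from individual circumstances is a central problem in econometrics \cite{Manski,BD07}. Established approaches use individual data or variation across groups \cite{GSS,BMT}. Aggregate time series have been used when the components are exchangeable, so that their sum is itself a Markov chain \cite{Lux,BS,JV,RL}. Jayakumar et al.\ \cite{JLMV} showed that Ising models can be learned from metastable samples, provided that every individual spin is seen. Here the agents are both heterogeneous and anonymous. The aggregate is then a hidden Markov process with $2^N$ hidden states and $N+2$ unknown parameters.

We solve this problem for the mean-field RFIM with bounded inclinations, observed continuously in a strictly stable mode, for every non-integer exponent of the observation time $T=N^{\text{const}}$. The answer is a staircase. Time $N^\eta$ gives the interaction strength, the revision rate and four moments of the heterogeneity. \textit{Each further factor of $N$ gives exactly two more moments.} A visit to the second mode is therefore not necessary in a large population, but heterogeneity imposes a cost that no method can avoid. Informally, an $r$-point correlation of the record becomes measurable once $T\gg N^{r-2}$. Each recorded switch carries two factors of an agent's choice probability, one for being on a side and one for leaving it, so this correlation involves $2r$ moments.

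The main difficulty is to prove that no other statistic does better. Moment matching is a standard route to lower bounds \cite{LNS,VKVK}, and a single sum of independent Bernoulli variables is known to be governed by the first few moments of its parameters \cite{Roos,DP}. We need such a statement for entire paths of an interacting system. Our key observation is that the law of the hidden configuration, given \emph{any} aggregate history from a deterministic start, has the half-plane property of \cite{COSW}. Equivalently, it is strongly Rayleigh \cite{BBL}. This bounds all its cumulants uniformly in time, and lets us compare two likelihoods through a finite system of equations.

Section \ref{sec:model} sets out the model. Section \ref{sec:cal} shows that equilibrium data are insufficient, and then states and proves the main theorem. Section \ref{sec:cons} applies it to types of agent, responses to a shock and unseen modes, and Section \ref{sec:conc} concludes. Technical estimates are derived in the appendices.

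\section{Binary decision model}\label{sec:model}

\subsection{Heterogeneous agents}

Let $\sigma_i=1$ if agent $i$ has chosen right and $\sigma_i=0$ otherwise, and let $n=\sum_i\sigma_i$. Each agent revises their decision at rate $\gamma$. If $l$ of the other agents are on the right, agent $i$ then chooses right with probability
\begin{equation}\label{eq:logit}
P_i(l)=\Big[1+\exp\Big(-2f_i-2J\,\frac{2l-N+1}{N}\Big)\Big]^{-1}.
\end{equation}
Here $J\ge0$ is the interaction strength, and $f_i$ is the agent's inclination plus the constant zeitgeist. The rationality and altruism parameters of \cite{HP} only rescale $f_i$ and $J$, and are absorbed into them. Equal $f_i$ give the model solved there. Writing $\sigma^i$ for $\sigma$ with decision $i$ reversed, the generator is
\[
Lh(\sigma)=\sum_iW_i(\sigma)\big(h(\sigma^i)-h(\sigma)\big),\qquad
W_i=\gamma\big[(1-\sigma_i)P_i(n)+\sigma_i(1-P_i(n-1))\big].
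\]

\subsection{Lock-ins}

An equilibrium point is a real solution $n_*$ of $\sum_iP_i(n_*)=n_*$. We describe the agents by their choice probabilities $p_i=P_i(n_*)$ at that point, so that
\begin{equation}\label{eq:phi}
P_i(l)=\varphi\Big(p_i,\frac{4J(l-n_*)}N\Big),\qquad \varphi(p,x)=\frac{pe^x}{1-p+pe^x}.
\end{equation}
Conversely, any $J$ and $p_1,\dots,p_N\in(0,1)$ define a model, with $n_*=\sum_ip_i$. Let $\rho$ be the empirical distribution of the $p_i$, write $\av{\cdot}$ for integration against $\rho$, and put
\[
\mu_j=\av{p^j},\qquad q=p(1-p),\qquad v=\av q=\mu_1-\mu_2 .
\]
The point $n_*$ is strictly stable when $4Jv<1$. We call it a \textit{lock-in}, whether or not another mode exists.

Fix $\kappa\in(0,1/4)$. Let $\Theta$ be the set of $\theta=(\gamma,J,\rho)$ such that
\[
\kappa\le\gamma\le1/\kappa,\qquad \rho\text{ is a probability measure on }[\kappa,1-\kappa],\qquad 0\le4Jv\le1-\kappa .
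\]
It is compact when $\rho$ is given the weak topology. Let $\Theta_N$ be the subset on which $\rho$ is the empirical distribution of $N$ points. A \textit{locked-in trajectory} is the path $(n(t))_{0\le t\le T}$, with $\sigma(0)$ drawn from the equilibrium distribution conditioned on $|n-n_*|\le N^{2/3}$. The observer knows $N$ and sees this path only.

We write $\eps=N^{-1/2}$ and $\delta=(n-n_*)/N$. All estimates are uniform over $\Theta_N$. Following \cite{EKY}, $Z\prec z$ or $Z=O_\prec(z)$ means that, for all $\eta',D>0$, we have $|Z|\le N^{\eta'}z$ outside an event of probability $O(N^{-D})$. For a process, the bound is to hold simultaneously over the time interval in question, which always has polynomial length. The next two lemmas are proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:damp}
Let $z\le1$ be a fixed power of $N$, and let $t_1\le N^C$ be a stopping time. Suppose that $dZ=(-b_tZ+e_t)\,dt+dM$ on $[t_0,t_1]$, where $1/C\le b_t\le C$ and $e_t\prec z$. Suppose that $M$ is a compensated sum of jumps, of total rate at most $CN$, whose possible sizes are $\prec\eps z$. If $Z_{t_0}\prec z$, then $Z\prec z$ on $[t_0,t_1]$. If $|Z_{t_0}|\le N^C$, then $Z\prec z$ on $[t_0+\log^2N,t_1]$.
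\end{lemma}

It is convenient to remove the other modes. Define $x_0>0$ by $(1-\kappa)e^{x_0}=1-\kappa/2$, and let $x(l)$ be $4J(l-n_*)/N$ truncated to $[-x_0,x_0]$. The \textit{truncated model} has $P_i(l)=\varphi(p_i,x(l))$. It is reversible with respect to
\begin{equation}\label{eq:Ps}
P_s(\sigma)\propto\exp\Big(\sum_{0\le l<n}x(l)\Big)\prod_i\Big(\frac{p_i}{1-p_i}\Big)^{\sigma_i},
\end{equation}
and $\E$ denotes expectation in this steady state. For a polynomial $g$, put $X_g=\eps\sum_ig(p_i)(\sigma_i-p_i)$, and let $X=X_1=\delta/\eps$.

\begin{lemma}\label{lem:basic}
From any initial state, the law of the truncated model at time $t$ is within $Ne^{-\kappa^2t/2}$ of $P_s$ in total variation. If $\delta(0)\prec\eps$, then $\delta\prec\eps$. In the steady state, $X_g\prec1$, $\E X_g^2=O(1)$, and
\begin{equation}\label{eq:lin}
LX_g=-\gamma X_g+4J\gamma\av{gq}X+O_\prec(\eps),\qquad -\E[X_gLX_h]=\gamma\av{ghq}+o(1).
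\end{equation}
Each moment of $X$ differs by $o(1)$ from that of a centred Gaussian of variance $v/(1-4Jv)$.
\end{lemma}

Truncation has no effect while $|n-n_*|\le N^{2/3}$, for large $N$. Over any polynomial time, a locked-in trajectory therefore stays in this window and agrees with the stationary truncated model, up to a total variation error smaller than every power of $N$. We use the truncated model in Sections \ref{sec:upper} and \ref{sec:lower} and in the appendices.

\section{Model calibration}\label{sec:cal}

\subsection{Calibration from the equilibrium distribution}

With unknown inclinations, even complete knowledge of the equilibrium distribution of $n$, over all its modes, does not determine $J$.

\begin{proposition}\label{prop:static}
For every $N$, $J$, $f_1,\dots,f_N\in\mathbb R$ and every $J'>J$, there are $f'_1,\dots,f'_N\in\mathbb R$ such that the two models \eqref{eq:logit} have exactly the same equilibrium distribution of $n$.
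\end{proposition}

\begin{proof}
By detailed balance, this distribution is proportional to $e_n\exp(-2Jn(N-n)/N)$, where $\sum_ne_nz^n=\prod_i(1+e^{2f_i}z)$. A theorem of Laguerre states that multiplying the $n$th coefficient of a real-rooted polynomial by $\lambda^{n^2}$, with $0<\lambda<1$, keeps its roots real (see \cite{CC}). After rescaling $z$, it follows that
\[
\sum_ne_n\exp\big(2(J'-J)n(N-n)/N\big)z^n
\]
is real-rooted. It has degree $N$, positive coefficients and constant term one. It therefore equals $\prod_i(1+e^{2f_i'}z)$ for some real $f_i'$.
\end{proof}

\subsection{Calibration from a single trajectory}

Let $\xi_k(\theta)=(\gamma,J,\mu_1,\dots,\mu_{2k})$.

\begin{theorem}\label{thm:main}
Fix an integer $k\ge2$ and $\eta>0$, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] If $T\ge N^{k-2+\eta}$, there is an estimator $\hat\xi$, based on one locked-in trajectory of length $T$, such that $\hat\xi-\xi_k(\theta)\to0$ in probability, uniformly over $\theta\in\Theta_N$.
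\item[(b)] If $T\le N^{k-1-\eta}$, the total variation distance between the laws of the locked-in trajectories under $\theta$ and $\theta'$ tends to zero, uniformly over $\theta,\theta'\in\Theta_N$ with $\xi_k(\theta)=\xi_k(\theta')$.
\end{enumerate}
\end{theorem}

The two parts are proved in the next two subsections.

\subsection{Construction of the estimator}\label{sec:upper}

We may take $T=N^{k-2+\eta}$. The estimator uses the \textit{activity} $R=\sum_iW_i$. This is not observed, because it depends on which agents are on each side. Expanding \eqref{eq:phi} gives
\begin{equation}\label{eq:R}
\eps(R-2\gamma vN)=X_g+O_\prec(\eps),\qquad g=\gamma(1-2p)+4J\gamma\av{q(1-2p)} .
\end{equation}
Let $\hat n=n(0)$, and let $\hat\lambda$ be the number of switches in $[0,1]$. By Lemma \ref{lem:basic}, $\eps(\hat n-n_*)$ and $\eps(\hat\lambda-2\gamma vN)$ are bounded in probability. We use the rest of the path only after a gap of $\log^2N$. By mixing, we may thus treat $\hat n$ and $\hat\lambda$ as known constants for which these two errors are bounded. Put
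\[
V=\eps(n-\hat n),\qquad Y=\eps(R-\hat\lambda).
\]
The first step, proved in Appendix \ref{app:B}, is that $Y$ is nearly as good as observed.

\begin{lemma}\label{lem:hidden}
For fixed integers $a,b\ge0$ and any $\eta'>0$, the numbers $\E[V^aY^b]$, $\E[VLY]$ and $\E[YLY]$ can be estimated with error $O(N^{\eta'}T^{-1/2})$ in probability. With $g$ as in \eqref{eq:R},
\[
-\E[VLY]=\gamma\av{gq}+o(1),\qquad-\E[YLY]=\gamma\av{g^2q}+o(1).
\]
\end{lemma}

The second step, proved in Appendix \ref{app:C}, describes $R$ given $n$. For complex $(z,\delta)$ near zero, let $g_\delta(p)=\varphi(p,4J\delta)$. Let $y=y(z,\delta)$ be the solution near zero of $\av{\varphi(p,zg_\delta+y)}=\mu_1+\delta$, and set
\begin{align*}
\Lambda(z,\delta)&=\av{\log(1-p+pe^{zg_\delta+y})}-(\mu_1+\delta)y,\\
C_r(\delta)&=(-2\gamma)^r\,\partial_z^r\Lambda(0,\delta)+\mathbf 1_{r=1}\,\gamma\big(\av{g_\delta}+\mu_1+\delta\big).
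\end{align*}

\begin{lemma}\label{lem:saddle}
For each $r\ge1$ there are analytic functions $C_{r,N}=C_r+O(1/N)$ on a fixed disc about zero with the following property. For $\delta$ in this disc, the $r$th cumulant of $R$ given $n$, under $P_s$, is $NC_{r,N}(\delta)+O(e^{-cN})$.
\end{lemma}

We have $\delta=\hat\delta+\eps V$ with $\hat\delta=O(\eps)$, and $C_1(0)=2\gamma v$. Up to a negligible error, the $r$th conditional cumulant of $Y$ is therefore a power series in $V$ with bounded coefficients. For $r+j\ge2$, its coefficient of $V^j$ is
\begin{equation}\label{eq:coef}
\eps^{r+j-2}\big(C_r^{(j)}(0)/j!+o(1)\big).
\end{equation}
Moments are polynomials in cumulants. Hence $\E[Y^b\mid n]$ equals a Taylor polynomial $\sum_jH_{b,j}V^j$, with bounded degree and coefficients, up to an error $O(N^{-k})$ in $L^2(P_s)$. Multiplying by $V^a$ gives
\[
\E[V^aY^b]=\sum_jH_{b,j}\,\E[V^{a+j}]+O(N^{-k}).
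\]
The matrix $(\E V^{a+j})$ has a bounded inverse, because $V$ has the moments of a non-degenerate Gaussian with bounded mean, up to $o(1)$. Lemma \ref{lem:hidden} with $\eta'<\eta/2$ thus gives every $H_{b,j}$ with error $o(\eps^{k-2})$. The constant and linear coefficients of the conditional cumulants are polynomials in the $H_{b,0}$ and $H_{b,1}$, so they are known to the same accuracy. By \eqref{eq:coef}, and Lemmas \ref{lem:basic} and \ref{lem:hidden}, we can consistently estimate
\begin{equation}\label{eq:list}
\mu_1,\quad\gamma v,\quad\frac v{1-4Jv},\quad\gamma\av{gq},\quad\gamma\av{g^2q},\quad
\big(C_r(0)\big)_{r\le k},\quad\big(C_r'(0)\big)_{r\le k-1}.
\end{equation}

We claim that this list determines $\xi_k(\theta)$ on all of $\Theta$. Let $\Sigma=\av{p^2q}-\av{pq}^2/v$. Since $g$ is $-2\gamma p$ plus a constant,
\[
\gamma\av{g^2q}-\frac{(\gamma\av{gq})^2}{\gamma v}=4\gamma^3\Sigma,\qquad C_2(0)=4\gamma^2\Sigma .
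\]
If $C_2(0)>0$, the ratio gives $\gamma$. Otherwise $\rho$ is a point mass, so $v=\mu_1(1-\mu_1)$, and $\gamma v$ gives $\gamma$. In both cases we then obtain $v$, $\mu_2$ and $J$.

For the higher moments, use $\partial_z\Lambda=\av{g_\delta\,\varphi(p,zg_\delta+y)}$. Give $z$ weight two and $\delta$ weight one. The coefficient of $x^j$ in $\varphi(p,x)$ is a polynomial in $p$ with leading term $(-1)^jp^{j+1}$. The coefficient of a monomial of weight $w$ therefore has degree in $p$ at most $w-1$ in $zg_\delta+y$, at most $w+1$ in $\varphi(p,zg_\delta+y)$, and at most $w+2$ in $g_\delta\varphi(p,zg_\delta+y)$. By induction in the equation for $y$, its coefficients of weight $w$ involve only $J$, $1/v$ and $\mu_1,\dots,\mu_{w+1}$. The terms of top degree are found by replacing $\varphi(p,x)$ with $p/(1+px)$ and $y$ with $\delta/v$. The coefficient of $z^{r-1}$ in $g_\delta\varphi$ then becomes
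\[
(-1)^{r-1}p^{2r}(1+4J\delta p)^{-r}(1+\delta p/v)^{-r}.
\]
It follows that
\begin{align*}
\partial_z^r\Lambda(0,0)&=(-1)^{r-1}(r-1)!\,\mu_{2r}+\cdots,\\
\partial_\delta\partial_z^r\Lambda(0,0)&=(-1)^rr!\,(4J+1/v)\,\mu_{2r+1}+\cdots,
\end{align*}
where the dots are polynomials in $J$, $1/v$ and lower moments. Neither leading coefficient vanishes, so $\mu_3,\dots,\mu_{2k}$ are determined in turn. This proves the claim.

The list \eqref{eq:list} is continuous on the compact set $\Theta$. By the claim, $\xi_k$ is a uniformly continuous function of it. Choose $\hat\theta\in\Theta$ whose list is nearest to the estimated one, to within $1/N$, and put $\hat\xi=\xi_k(\hat\theta)$. This proves Theorem \ref{thm:main}(a).\hfill$\square$

\subsection{Comparison of the likelihood functions}\label{sec:lower}

Take two populations with the same $\xi_k$. We mark the second by primes, and write $\Delta$ for an unprimed quantity minus the primed one. They share $n_*$ and the function $x(l)$. Rescale time so that $\gamma=1$.

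In each population, sort the $p_i$ in increasing order and start from
\[
\sigma_i(0)=\lfloor p_1+\dots+p_i\rfloor-\lfloor p_1+\dots+p_{i-1}\rfloor .
\]
Both then have $n(0)=\lfloor n_*\rfloor$. The partial sums of $\sigma_i(0)-p_i$ are bounded by one, so summation by parts gives
\begin{equation}\label{eq:init}
\frac1N\sum_ip_i^a\sigma_i(0)=\mu_{a+1}+O(1/N).
\end{equation}
By the mixing bound in Lemma \ref{lem:basic}, it suffices to compare the paths from these initial states up to time $T'=T+\log^2N$.

\subsubsection{The hidden configuration}

Let $\nu_t$ be the law of $\sigma(t)$ given the path of $n$ up to time $t$. Put $u(p)=\varphi(p,x(n))$ and $d(p)=1-\varphi(p,x(n-1))$. Up to normalisation, Bayes' rule updates $\nu_t$ as follows. Between jumps, the mass of $\sigma$ decays at rate $R(\sigma)$. At an upward jump, it is sent to each $\sigma^i$ with $\sigma_i=0$, with factor $u(p_i)$. At a downward jump, it is sent to each $\sigma^i$ with $\sigma_i=1$, with factor $d(p_i)$.

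For functions $g_1,\dots,g_r$ of $p$, let $c(g_1,\dots,g_r)$ be $1/N$ times the joint cumulant, under $\nu_t$, of the $r$ sums $\sum_ig_j(p_i)\sigma_i$.

\begin{lemma}\label{lem:stable}
For every aggregate path and every $t$, the polynomial $G(w)=\sum_\sigma\nu_t(\sigma)\prod_iw_i^{\sigma_i}$ is non-zero whenever all $\operatorname{Re}w_i>0$. Consequently $|c(g_1,\dots,g_r)|\le B_r\prod_j\|g_j\|_\infty$, where $B_r$ depends only on $r$.
\end{lemma}

\begin{proof}
Initially $G$ is a monomial, and it is always homogeneous of degree $n$. For fixed $n$, the activity $R$ is affine in $\sigma$. The evolution between jumps therefore only rescales $G$ and its variables by positive numbers.

A downward jump applies $\sum_id_i\partial_i$, where $d_i=d(p_i)>0$. If all $\operatorname{Re}w_i>0$, the polynomial $s\mapsto G(w+sd)$ has degree $n\ge1$, and all its zeros lie in $\operatorname{Re}s<0$. By the Gauss--Lucas theorem, its derivative does not vanish at $s=0$. An upward jump is an operation of the same kind, conjugated by $G(w)\mapsto w_1\cdots w_NG(1/w_1,\dots,1/w_N)$. This map also preserves the property.

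The passage from zeros to cumulants is standard (compare \cite{LPRS}). The function
\[
K(\zeta)=N^{-1}\log G(e^{\zeta_1},\dots,e^{\zeta_N})
\]
is analytic for $\|\zeta\|_\infty<1$, with $K(0)=0$ and $\operatorname{Re}K\le1$. The Borel--Carath\'eodory inequality gives $|K|\le2$ for $\|\zeta\|_\infty\le1/2$. Cauchy's estimates complete the proof.
\end{proof}

From now on $\zeta_i=\zeta(p_i)$. Let $K_\zeta[g]$ be the derivative of $K$ at $\zeta$ in the direction $g$, and define
\[
U(\zeta)=\av{ue^\zeta}-K_\zeta[ue^\zeta],\qquad D(\zeta)=K_\zeta[de^{-\zeta}],\qquad\lambda_+=U(0),\quad\lambda_-=D(0).
\]
Given its own past, $n$ jumps up and down at rates $N\lambda_\pm$. At these jumps $K$ increases by $h^\pm/N$, where $h^+=\log(U/\lambda_+)$ and $h^-=\log(D/\lambda_-)$. Between jumps, $\partial_tK=K_0[d-u]-K_\zeta[d-u]$.

Generate the path from the unprimed population, and run \emph{both} Bayes recursions along it. Let $M_\pm$ be the jump counts minus $\int N\lambda_\pm\,dt$, and let $\chi(s)=\log(1+s)-s$. Collecting terms gives
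\begin{align}
dK&=(\mathcal F+\mathcal Q)\,dt+\frac1N\sum_\pm h^\pm dM_\pm,\label{eq:K}\\
dK'&=\Big(\mathcal F'+\mathcal Q'+\sum_\pm h'^\pm\Delta\lambda_\pm\Big)dt+\frac1N\sum_\pm h'^\pm dM_\pm,\label{eq:Kp}
\end{align}
where
\begin{align*}
\mathcal F&=\av{u(e^\zeta-1)}+K_\zeta\big[d(e^{-\zeta}-1)-u(e^\zeta-1)\big],\\
\mathcal Q&=\lambda_+\chi(U/\lambda_+-1)+\lambda_-\chi(D/\lambda_--1).
\end{align*}

\subsubsection{A triangular system for the cumulants}

For an unordered list $\ba=(a_1,\dots,a_r)$ of positive integers, let $c_\ba=c(p^{a_1},\dots,p^{a_r})$. It has \textit{length} $r$ and \textit{weight} $w(\ba)=\sum_j(a_j+1)$. We order the cumulants by weight, and then by length, so that $c(p)$ comes first. The moment $\mu_j$ is given weight $j$. Since $n$ is known, $c(1)=n/N$, and every longer cumulant with a constant argument vanishes.

A subscript $\ba$ on a function of $\zeta$ denotes its coefficient of $z_1\cdots z_r$ at $\zeta=\sum_jz_jp^{a_j}$. For $K$ itself this coefficient is $c_\ba$. First replace $x(n)$ and $x(n-1)$ by zero, so that $u=p$ and $d=1-p$. For $S\subset\{1,\dots,r\}$, write $a_S=\sum_{j\in S}a_j$, and let $|\ba|=\sum_ja_j$. Then
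\begin{align*}
U_\ba&=\mu_{1+|\ba|}-\sum_Sc\big(p^{1+a_S},(p^{a_j})_{j\notin S}\big),\\
D_\ba&=\sum_S(-1)^{|S|}c\big((1-p)p^{a_S},(p^{a_j})_{j\notin S}\big),\\
\mathcal F_\ba&=\mu_{1+|\ba|}-rc_\ba+\sum_{|S|\ge2}c\big([(-1)^{|S|}(1-p)-p]\,p^{a_S},(p^{a_j})_{j\notin S}\big).
\end{align*}
The term indexed by $S$ has weight at most $w(\ba)+2-|S|$ and length $r+1-|S|$. We draw three conclusions.

\begin{enumerate}
\item[(i)] The coefficient $h^\pm_\ba$ is a polynomial in $1/\lambda_\pm$ and in quantities of weight at most $w(\ba)+2$.

\item[(ii)] The coefficient $(\mathcal F+\mathcal Q)_\ba$ involves only $n/N$, moments of weight at most $w(\ba)$, the cumulant $c_\ba$, and earlier cumulants. Its derivative in $c_\ba$ is $-1$ if $r=1$. If $r\ge2$, it is $-r+r_1\Gamma$, where $r_1=\#\{j:a_j=1\}$ and
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{U_{(1)}}{\lambda_+}+\frac{D_{(1)}}{\lambda_-}
=\frac{\mu_2-c(p^2)-c(p,p)}{\mu_1-c(p)}+\frac{c(p^2)-c(p)-c(p,p)}{n/N-c(p)} .
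\end{equation}
Indeed, $\chi(s)=-s^2/2+\cdots$, so $\mathcal Q_\ba$ is built from $U_{\mathbf b}$ and $D_{\mathbf b}$ for proper sublists $\mathbf b$. These contain cumulants of weight at most $w(\ba)$ and length at most $r$. Both bounds are attained only if $\mathbf b$ omits a single entry equal to one and $S=\emptyset$. That term is $-c_\ba$ in both $U_{\mathbf b}$ and $D_{\mathbf b}$. It enters through $-U_{\mathbf b}U_{(1)}/\lambda_+-D_{\mathbf b}D_{(1)}/\lambda_-$, which gives the stated derivative. When $\ba=(1,1)$, this product occurs once and both of its factors are differentiated.

\item[(iii)] Restore $x(n)$ and $x(n-1)$, and expand in these two variables with $\nu_t$ fixed. Each derivative raises the degree of $u$ or $d$ in $p$ by one. The Taylor coefficients of order $s$ are thus rational functions with the same denominators, and with the weight bounds in (i) and (ii) raised by $s$. For $\lambda_\pm$ the weight bound is $2+s$. Both variables are $\prec\eps$, so by Lemma \ref{lem:stable} a remainder of order $s$ is $\prec\eps^s$, while the denominators are bounded below.
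\end{enumerate}

Let $\tau$ be the first time at which one of $|\delta|$, $|c(p^j)-\mu_{j+1}|$ or $|c'(p^j)-\mu_{j+1}|$, for $j=1,2$, exceeds $N^{-1/4}$. Before $\tau$, all denominators are $v+o(1)$. By Lemma \ref{lem:stable}, the rational functions above are then uniformly Lipschitz on the segment joining the two vectors of cumulants. Along this segment, \eqref{eq:Gamma} gives
\begin{equation}\label{eq:sign}
\Gamma=-2c(p,p)/v+o(1)\le o(1),
\end{equation}
because a variance is non-negative.

\begin{lemma}\label{lem:ind}
With probability $1-O(N^{-D})$ for every $D$, we have $\tau>T'$. For $1\le\ell\le k$,
\begin{equation}\label{eq:H}
\Delta c_\ba\prec\eps^\ell\quad\text{if }w(\ba)\le2k+2-2\ell,\qquad\text{and}\qquad\Delta\lambda_\pm\prec\eps^\ell .
\end{equation}
These bounds hold on $[0,T']$ if $\ell\le2$, and on $[C_k\log^2N,T']$ for every $\ell\le k$, with a constant $C_k$.
\end{lemma}

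\begin{proof}
Work up to time $\min(\tau,T')$. We use induction on $\ell$, and for each $\ell$ we take the cumulants in order. For $\ell\le0$, the bound holds at every fixed weight by Lemma \ref{lem:stable}. For $\ell\ge1$, the moments in the stated range of weights agree exactly, by assumption. Fix $\ell\ge1$ and $\ba$ with $w=w(\ba)\le2k+2-2\ell$, and subtract \eqref{eq:Kp} from \eqref{eq:K}.

A term of order $s$ in $h_\ba^\pm$ has weight at most $w+2+s\le2k+2-2(\ell-1-s)$. Its difference is therefore $\prec\eps^s\eps^{\ell-1-s}$. Hence $\Delta h^\pm_\ba\prec\eps^{\ell-1}$, and the possible jumps of $\Delta c_\ba$ are $\prec\eps^{\ell+1}$.

A term of order $s\ge1$ in $(\mathcal F+\mathcal Q)_\ba$ has weight at most $w+s\le2k+2-2(\ell-s)$, so its difference is $\prec\eps^\ell$. In the same way,
\begin{equation}\label{eq:dl}
\Delta\lambda_\pm=-\Delta c(p)+O_\prec(\eps^\ell).
\end{equation}

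For the first cumulant, $\ba=(1)$, the drift of $\Delta c(p)$ is consequently
\[
-\big(1-h'^+_{(1)}-h'^-_{(1)}\big)\Delta c(p)+O_\prec(\eps^\ell).
\]
The bracket equals $1-\Gamma'+o(1)$, which is at least $1/2$ by \eqref{eq:sign}. For later cumulants, the sum involving $\Delta\lambda_\pm$ is $\prec\eps^\ell$, by \eqref{eq:dl} and the result for $\ba=(1)$. Apply the mean value theorem to the term of order zero, using (ii), \eqref{eq:sign} and the bounds on earlier cumulants. In every case the drift is $-b_t\Delta c_\ba+O_\prec(\eps^\ell)$, with $1/2\le b_t\le C$.

Initially $\Delta c_\ba=O(\eps^2)$. This follows from \eqref{eq:init} for length one, and longer cumulants vanish at time zero. Lemma \ref{lem:damp} now gives \eqref{eq:H}, from time zero if $\ell\le2$, and after a further delay of $\log^2N$ otherwise. There are finitely many steps in the induction.

It remains to remove $\tau$. We know that $\delta\prec\eps$. By \eqref{eq:K}, $c(p^j)$ has drift $\mu_{j+1}-c(p^j)+O_\prec(\eps)$ and jumps $O(1/N)$. Lemma \ref{lem:damp} gives $c(p^j)-\mu_{j+1}\prec\eps$. The case $\ell=1$ of \eqref{eq:H} transfers this to $c'(p^j)$ for $j=1,2$. These bounds hold up to and including $\min(\tau,T')$, so $\tau>T'$ with the stated probability.
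\end{proof}

To finish, fix $0<\eta'<\min(\eta,1)/2$. Stop the path at $\min(\tau,T')$, or earlier if $|\Delta\lambda_\pm|$ exceeds its bound, taken to be $N^{\eta'}\eps^2$ before time $C_k\log^2N$ and $N^{\eta'}\eps^k$ afterwards. This is a stopping time of the aggregate path. By the likelihood formula for point processes \cite{Bremaud}, the relative entropy of the two stopped laws is the unprimed expectation of
\[
\int N\sum_\pm\Big(\lambda_\pm\log\frac{\lambda_\pm}{\lambda'_\pm}-\lambda_\pm+\lambda'_\pm\Big)dt
\le CN^{1+2\eta'}\big(\eps^4\log^2N+T'\eps^{2k}\big)\longrightarrow0 .
\]
By Pinsker's inequality, the stopped laws are $o(1)$ apart in total variation. Stopping before $T'$ has probability $o(1)$ under the unprimed law by Lemma \ref{lem:ind}, and hence also under the primed law. This proves Theorem \ref{thm:main}(b).\hfill$\square$

\section{Implications of the calibration theorem}\label{sec:cons}

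\subsection{The best attainable error}

For a continuous function $\Psi:\Theta\to\mathbb R$, let
\[
\omega_k(\Psi)=\max\big\{|\Psi(\theta)-\Psi(\theta')|:\theta,\theta'\in\Theta,\ \xi_k(\theta)=\xi_k(\theta')\big\}.
\]

\begin{corollary}\label{cor:risk}
Let $k\ge2$ and $N^{k-2+\eta}\le T\le N^{k-1-\eta}$. Then
\[
\lim_{N\to\infty}\ \inf_{\hat\Psi}\ \sup_{\theta\in\Theta_N}\mathbb E_\theta|\hat\Psi-\Psi(\theta)|=\tfrac12\omega_k(\Psi),
\]
where the infimum is over all estimators based on one locked-in trajectory.
\end{corollary}

\begin{proof}
Choose $r_N\to0$ so that $|\hat\xi-\xi_k(\theta)|\le r_N$ with probability tending to one uniformly. Let $\hat\Psi$ be the midpoint of the range of $\Psi$ on $\{\theta':|\xi_k(\theta')-\hat\xi|\le r_N\}$, or zero if this set is empty. By compactness, that range has length at most $\omega_k+o(1)$. This gives the upper bound.

For the lower bound, take a pair attaining $\omega_k$. Reduce their common $J$ slightly, if necessary, to make the stability constraint strict. Then mix both measures with a still smaller amount of the uniform distribution on $2k$ distinct points of $(\kappa,1-\kappa)$. Discretising by quantiles gives populations of size $N$ whose first $2k$ moments differ by $O(1/N)$. In one population, move the groups of agents at the $2k$ added points. The Jacobian of the moments in these positions is a weighted Vandermonde matrix. By the inverse function theorem, moves of size $O(1/N)$ make the moments agree exactly. By Theorem \ref{thm:main}(b), every estimator has risk at least $|\Delta\Psi|/2-o(1)$ on one of the two populations. Finally, let the initial perturbations tend to zero.
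\end{proof}

\subsection{Types of agent}

For odd $j$, let $\nu_j^+$ and $\nu_j^-$ be the positive and negative parts of the signed measure that gives mass $2^{1-j}(-1)^{j-i}\binom ji$ to the point $\frac14+\frac i{2j}$, for $0\le i\le j$. They are probability measures with $(j+1)/2$ atoms each. Their moments agree up to order $j-1$, because a finite difference of order $j$ annihilates polynomials of lower degree.

\begin{corollary}\label{cor:types}
Consider the populations in $\Theta_N$ with at most $k$ distinct inclinations, where $k\ge2$. If $T\ge N^{k-2+\eta}$, the whole of $\theta$ can be estimated uniformly consistently. If $k\ge3$ and $T\le N^{k-2-\eta}$, it cannot.
\end{corollary}

\begin{proof}
A measure with at most $k$ atoms is determined among all measures by its first $2k$ moments. Integrating the square of the polynomial that vanishes at its atoms fixes the support, and interpolation fixes the weights. Such measures form a closed set, so Theorem \ref{thm:main}(a) and compactness give the first claim. For the second, take $\rho=\nu^+_{2k-1}$ and $\rho'=\nu^-_{2k-1}$, with $\gamma=1$ and $J=1/2$. Round their weights to multiples of $1/N$, and move $2k-2$ of the $2k$ atoms to restore equality of the first $2k-2$ moments, as above. Now apply Theorem \ref{thm:main}(b) with $k-1$ in place of $k$.
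\end{proof}

For identical agents, the zeitgeist, $J$ and $\gamma$ are thus all recovered from one mode in time $N^\eta$. The experiments in \cite{HP} use $N=50$ and a product of one-time probabilities, and our asymptotic result does not dispute their numerical findings. It shows that a large population need not visit both modes.

\subsection{Predicting the response to a shock}

Suppose that the total influence on every agent is shifted by $h$ from its value in the lock-in. The resulting average opinion is $\Psi_h(\theta)=\av{2\varphi(p,2h)-1}$.

\begin{corollary}\label{cor:cheb}
Let $\varrho=1-2\kappa$ and $\vartheta=|\tanh h|>0$. In the setting of Corollary \ref{cor:risk}, the minimax error for $\Psi_h$ tends to
\begin{equation}\label{eq:cheb}
\frac{\varrho(1-\vartheta^2)}{1-\varrho^2\vartheta^2}\left(\frac{\varrho\vartheta}{1+\sqrt{1-\varrho^2\vartheta^2}}\right)^{2k}.
\end{equation}
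\end{corollary}

\begin{proof}
Every $\rho$ is admissible when $J=0$. By the duality between moment matching and approximation \cite{LNS}, $\omega_k(\Psi_h)/2$ is the error of best uniform approximation to the integrand by polynomials of degree $2k$. By symmetry, take $h>0$. With $2p-1=\varrho x$ and $A=1/(\varrho\vartheta)$, the integrand is
\[
\frac1\vartheta-\frac{1-\vartheta^2}{\varrho\vartheta^2}\,\frac1{A+x},\qquad -1\le x\le1 .
\]
Chebyshev's formula \cite{Achieser} states that the best error in degree $j$ for $1/(A+x)$ on $[-1,1]$ is $(A-\sqrt{A^2-1})^j/(A^2-1)$. Substitution gives \eqref{eq:cheb}.
\end{proof}

\subsection{Detecting an unseen mode}

In a large population, the share $s$ of agents on the right has drift $\gamma b_\theta(s)$, where
\[
b_\theta(s)=\av{\varphi(p,4J(s-\mu_1))}-s,\qquad b_\theta(0)>0>b_\theta(1).
\]
Define the \textit{margin} $\mathcal M(\theta)=\max_{0\le s\le1}\operatorname{sign}(s-\mu_1)\,b_\theta(s)$. It vanishes if $\mu_1$ is the only equilibrium. If it is positive, a sufficiently displaced population moves on to a second attracting equilibrium.

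\begin{corollary}\label{cor:mode}
Fix a sufficiently small $\kappa$. There are constants $c,C>0$ such that the following holds for each sufficiently small fixed $m_0>0$. Consider testing, over $\Theta_N$, whether $\mu_1$ is the only zero of $b_\theta$ or whether $\mathcal M(\theta)\ge m_0$. If $T\ge N^{C\log(1/m_0)}$, some test has both worst-case error probabilities tending to zero. If $T\le N^{c\log(1/m_0)}$, their sum is at least $1-o(1)$ for every test.
\end{corollary}

\begin{proof}
The margin is continuous, and \eqref{eq:cheb} gives $\omega_k(\mathcal M)\le(1-2\kappa)^{2k}$. Choose $k$ so that this is below $m_0$. Comparing the midpoint estimator of Corollary \ref{cor:risk} with $m_0/2$ proves the first claim.

For the second, take $\gamma=1$ and $J=2$. If $\rho$ is the point mass at $p$, then $b_\theta(s)$ has the sign of $H(p)-H(s)$, where $H(s)=\log\frac s{1-s}-8s$. This function has a local maximum at $s_-<1/4$ and a local minimum at $s_+>1/2$. Choose $p_0<s_-$ with $H(p_0)=H(s_+)$. For $p$ near $p_0$, the only zero of $b_\theta$ in $[0,\frac12]$ is the simple, stable zero at $p$. Moreover, $\max_{[1/2,1]}b_\theta$ has the sign of $p-p_0$.

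Fix a short interval about $p_0$. Let $\rho$ put mass $1-w$ at a point $p$ of this interval, and mass $w$ on an arbitrary distribution $\nu$ on $[\frac14,\frac34]$. For a small fixed $w>0$, this changes $b_\theta$ little in $C^1$, uniformly in $\nu$. Hence $\mu_1<1/4$ remains its only zero in $[0,\frac12]$, and $\max_{[1/2,1]}b_\theta$ still has opposite signs at the two ends of the interval. For small $\kappa$, all these parameters lie in $\Theta$.

Let $j=2k+1$, and choose $p$ so that this maximum is zero for $\nu=(\nu_j^++\nu_j^-)/2$. Let $b^\pm$ be the drifts for $\nu=\nu_j^\pm$. These two models have the same $\xi_k$. For $s\in[\frac12,1]$, we have $x=8(s-\mu_1)\in[2,8]$. The mean value theorem for finite differences gives, for some $\tilde p\in[\frac14,\frac34]$,
\[
b^+(s)-b^-(s)=\frac{w\,2^{1-j}}{(2j)^j}\cdot\frac{j!\,e^x(e^x-1)^{j-1}}{(1+\tilde p(e^x-1))^{j+1}}\ge4e^{-C'k}.
\]
Thus $b^-$ has a unique zero, which is simple, while $b^+$ has margin at least $2e^{-C'k}$. Approximate the pair by finite populations as in Corollary \ref{cor:risk}. Uniqueness persists, as does a margin of $e^{-C'k}$. By Theorem \ref{thm:main}(b), the populations cannot be distinguished in time $N^{k-3/2}$. Now take $k=\lfloor\log(1/m_0)/C'\rfloor$.
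\end{proof}

\section{Conclusion}\label{sec:conc}

In the mean-field RFIM with bounded inclinations, the fluctuations inside one strictly stable lock-in separate social influence from personal inclination in a time $N^\eta$. Knowledge of the heterogeneity, and with it knowledge of the modes that were not visited, accumulates at two moments for each factor of $N$ in the observation time. Several questions remain open.
\begin{enumerate}
\item[1.] Our estimator uses the time of every switch. Theorem \ref{thm:main}(b) also applies to periodic snapshots, since they carry less information, but the sharp exponents for snapshots may be larger.
\item[2.] We have not described the transitions at $T=N^{k+o(1)}$, or allowed $k$ to grow with $N$. The estimator is designed to attain the exponents, and we make no claim about its accuracy in small populations.
\item[3.] Lemma \ref{lem:stable} relies on agents interacting only through the observed total. On an unknown network, a different method of controlling the hidden configuration would be needed.
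\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BD} Brock, W.~A. \& Durlauf, S.~N. Discrete choice with social interactions. \emph{Rev. Econ. Stud.} \textbf{68}, 235--260 (2001).
\bibitem{Bouchaud} Bouchaud, J.-P. Crises and collective socio-economic phenomena: simple models and challenges. \emph{J. Stat. Phys.} \textbf{151}, 567--606 (2013).
\bibitem{HP} Holehouse, J. \& Pollitt, H. Non-equilibrium time-dependent solution to discrete choice with social interactions. arXiv:2109.09633 (2021).
\bibitem{Manski} Manski, C.~F. Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} \textbf{60}, 531--542 (1993).
\bibitem{BD07} Brock, W.~A. \& Durlauf, S.~N. Identification of binary choice models with social interactions. \emph{J. Econometrics} \textbf{140}, 52--75 (2007).
\bibitem{GSS} Glaeser, E.~L., Sacerdote, B. \& Scheinkman, J.~A. Crime and social interactions. \emph{Q. J. Econ.} \textbf{111}, 507--548 (1996).
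\bibitem{BMT} Bisin, A., Moro, A. \& Topa, G. The empirical content of models with multiple equilibria in economies with social interactions. NBER Working Paper 17196 (2011).
\bibitem{Lux} Lux, T. Rational forecasts or social opinion dynamics? Identification of interaction effects in a business climate survey. \emph{J. Econ. Behav. Organ.} \textbf{72}, 638--655 (2009).
\bibitem{BS} Bernstein, G. \& Sheldon, D. Consistently estimating Markov chains with noisy aggregate data. arXiv:1604.04182 (2016).
\bibitem{JV} Jula Vanegas, L. \emph{et al.} Analyzing cross-talk between superimposed signals: vector norm dependent hidden Markov models and applications. arXiv:2103.06071 (2021).
\bibitem{RL} Requadt, R. \& Li, H. Inferring cooperativity from pooled measurements. arXiv:2607.03088 (2026).
\bibitem{JLMV} Jayakumar, A., Lokhov, A.~Y., Misra, S. \& Vuffray, M. Discrete distributions are learnable from metastable samples. arXiv:2410.13800 (2024).
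\bibitem{LNS} Lepski, O., Nemirovski, A. \& Spokoiny, V. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Relat. Fields} \textbf{113}, 221--253 (1999).
\bibitem{VKVK} Vinayak, R.~K., Kong, W., Valiant, G. \& Kakade, S.~M. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553 (2019).
\bibitem{Roos} Roos, B. Binomial approximation to the Poisson binomial distribution: the Krawtchouk expansion. \emph{Theory Probab. Appl.} \textbf{45}, 258--272 (2001).
\bibitem{DP} Daskalakis, C. \& Papadimitriou, C. Sparse covers for sums of indicators. \emph{Probab. Theory Relat. Fields} \textbf{162}, 679--705 (2015).
\bibitem{COSW} Choe, Y.-B., Oxley, J.~G., Sokal, A.~D. \& Wagner, D.~G. Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. Appl. Math.} \textbf{32}, 88--187 (2004).
\bibitem{BBL} Borcea, J., Br\"and\'en, P. \& Liggett, T.~M. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} \textbf{22}, 521--567 (2009).
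\bibitem{EKY} Erd\H{o}s, L., Knowles, A. \& Yau, H.-T. Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} \textbf{14}, 1837--1926 (2013).
\bibitem{CC} Craven, T. \& Csordas, G. Composition theorems, multiplier sequences and complex zero decreasing sequences. In \emph{Value Distribution Theory and Related Topics} (Kluwer, 2004).
\bibitem{LPRS} Lebowitz, J.~L., Pittel, B., Ruelle, D. \& Speer, E.~R. Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. \emph{J. Combin. Theory Ser. A} \textbf{141}, 147--183 (2016).
\bibitem{Bremaud} Br\'emaud, P. \emph{Point Processes and Queues: Martingale Dynamics} (Springer, 1981).
\bibitem{Achieser} Achieser, N.~I. \emph{Theory of Approximation} (Ungar, 1956).
\end{thebibliography}

\appendix

\section{Fluctuations inside a lock-in}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:damp}]
Fix $\eta'>0$, and stop $M$ when a possible jump exceeds $N^{\eta'}\eps z$. Over a unit interval, its predictable variation is then at most $CN^{2\eta'}z^2$. By Bernstein's maximal inequality for martingales and a union bound, the oscillation of $M$ over every unit interval is $\prec z$. Integration by parts gives $\widehat M_t=\int_{t_0}^te^{-(t-s)}dM_s\prec z$. The difference $Z-\widehat M$ solves the ordinary differential equation
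\[
\partial_t(Z-\widehat M)=-b_t(Z-\widehat M)+e_t+(1-b_t)\widehat M .
\]
Hence $|Z_t|\le e^{-(t-t_0)/C}|Z_{t_0}|+O_\prec(z)$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
We have $\partial_x\varphi=\varphi(1-\varphi)$, and the logarithmic derivative of this expression is bounded by one. Thus $P_i$ is increasing, with Lipschitz constant at most $4Je^{x_0}p_i(1-p_i)/N$. These constants sum to at most $1-\kappa/2$. Run two copies with the same revision times and the same uniform random numbers. Their expected Hamming distance decays at rate at least $\gamma\kappa/2$, which gives the mixing bound.

The drift of $\delta$ is $\gamma N^{-1}(\sum_iP_i(n)-n)+O(1/N)$. This equals $-b_t\delta+O(1/N)$, with $\gamma\kappa/2\le b_t\le\gamma$. Lemma \ref{lem:damp} gives $\delta\prec\eps$ if $\delta(0)\prec\eps$, and from any start after time $\log^2N$. In particular it holds in the steady state. Next,
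\[
LX_g=-\gamma X_g+\gamma\eps\sum_ig(p_i)\big(P_i(n-\sigma_i)-p_i\big).
\]
Taylor expansion gives the first formula in \eqref{eq:lin}, and Lemma \ref{lem:damp} gives $X_g\prec1$. By reversibility, $-\E[X_gLX_h]=\frac12\eps^2\sum_ig(p_i)h(p_i)\E W_i$, which gives the second formula.

Expanding the identity $\E LX^j=0$ gives $\E X=o(1)$ and, for $j\ge2$,
\[
(1-4Jv)\,\E X^j=(j-1)v\,\E X^{j-2}+o(1).
\]
This is the Gaussian recursion. Finally, \eqref{eq:lin} gives $\E X_g^2=4J\av{gq}\E[XX_g]+\av{g^2q}+o(1)$. The Cauchy--Schwarz inequality then shows that $\E X_g^2=O(1)$.
\end{proof}

\section{Estimating the hidden activity}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Let $\mathcal P$ be the class of functions of $\sigma$ with the following property. For every $D$, the function is within $O(N^{-D})$, in every $L^r(P_s)$ with $r<\infty$, of a polynomial in finitely many of the $X_{p^j}$, whose degree and coefficients are bounded uniformly in $N$ and $\theta$. By Lemma \ref{lem:basic}, $\mathcal P$ is an algebra, and its members have $L^r$ norms at most $N^{o(1)}$.

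For a polynomial $f$, expansion of $\varphi$ in $\delta=\eps X$ shows that
\[
S_{j,f}=\eps^2\sum_iW_i\,(1-2\sigma_i)^jf(p_i)
\]
belongs to $\mathcal P$, as does $\eps^{-1}S_{1,f}=LX_f$. The same expansion shows that $Y$ is a bounded constant, plus $X_g$, plus $\eps$ times a member of $\mathcal P$. A switch by agent $i$ changes $X_f$ by $\eps(1-2\sigma_i)f(p_i)$. By Taylor's formula, $L$ therefore sends a polynomial in the $X_f$ to a sum of its derivatives of order $j\ge1$, multiplied by terms $\eps^{j-2}S_{j,f}$. Also, $L$ has norm $O(N)$ on $L^r(P_s)$, since $P_s(\sigma^i)/P_s(\sigma)$ is bounded. It follows that $L\mathcal P\subset\mathcal P$. Together with \eqref{eq:lin}, this gives the two asymptotic formulas in the lemma.

Regard $Y$ as a multiplication operator, and set $A=Y+\eps L$. Then
\[
Ah(\sigma)=\eps\Big(\sum_iW_i(\sigma)h(\sigma^i)-\hat\lambda h(\sigma)\Big).
\]
Since $Y=A-\eps L$ and $L1=0$, every number that we must estimate is a finite linear combination, with known bounded coefficients, of the numbers
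\[
\Phi_{j_1,\dots,j_b}=\E\big[V^aL^{j_1}A\cdots L^{j_b}A1\big].
\]

Let $\mathcal N(t)$ count all switches, and let $Z(dt)=\eps(d\mathcal N-\hat\lambda\,dt)$. This measure is observed. For $0=t_0<t_1<\dots<t_b$ and $s_l=t_l-t_{l-1}$, the Markov property gives
\begin{equation}\label{eq:corr}
\E\big[V(0)^aZ(dt_1)\cdots Z(dt_b)\big]=\E\big[V^ae^{s_1L}A\cdots e^{s_bL}A1\big]\,dt_1\cdots dt_b .
\end{equation}
Let $\beta=N^{-\eta''}$, and suppose that all $s_l\le\beta$. Expand the exponentials in \eqref{eq:corr} from right to left, keeping powers below $j_*$. Every word in $L$ and $A$, applied to $1$, lies in $\mathcal P$. On $L^2(P_s)$, the operator $e^{sL}$ is a contraction and $\|A\|=O(\sqrt N)$. The total remainder is therefore $O(N^b\beta^{j_*})$.

Choose polynomials $\psi_j$ on $(0,1]$, extended by zero, such that $\int_0^1\psi_j(s)s^i\,ds=i!\,\mathbf 1_{i=j}$ for $0\le i<j_*$. Consider the statistic
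\[
\widehat\Phi=V(0)^a\int_{0<t_1<\dots<t_b}\prod_{l=1}^b\beta^{-j_l-1}\psi_{j_l}(s_l/\beta)\,Z(dt_l).
\]
Its mean is $\Phi_{j_1,\dots,j_b}+O(N^b\beta^{j_*-\sum j_l})$. For $b=0$ we simply use $V(0)^a$.

To bound its variance, write $Z(dt)=Y\,dt+\eps\,dM$, where $M$ is a compensated counting process of rate $O(N)$. For a predictable process $I$ on $[0,1]$ and $r\ge2$, the H\"older and Burkholder--Rosenthal inequalities give
\[
\Big\|\int I(t)\,Z(dt)\Big\|_r\le N^{o(1)}\sup_t\|I(t)\|_{2r}.
\]
Applying this to the successive inner integrals gives $\|\widehat\Phi\|_2\le N^{o(1)}\beta^{-\sum(j_l+1)}$. First choose $\eta''$ so small that this is at most $N^{\eta'/2}$. Then choose $j_*$ so large that the bias is $o(T^{-1/2})$; this affects only constants in the variance bound. Finally, average $\widehat\Phi$ over order $T/\log^2N$ unit windows separated by gaps of $\log^2N$. By Lemma \ref{lem:basic}, the windows can be coupled to independent stationary copies with probability $1-o(1)$. Chebyshev's inequality gives the stated error.
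\end{proof}

\section{Conditional cumulants of the activity}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:saddle}]
For small $\delta$, put $\tilde g=(g_\delta+g_{\delta-1/N})/2$. Then
\[
R=\gamma N\big(\av{g_\delta}+\mu_1+\delta\big)-2\gamma\sum_i\tilde g(p_i)\sigma_i .
\]
By \eqref{eq:Ps}, the law of $\sigma$ given $n$ is that of independent Bernoulli$(p_i)$ variables conditioned on their sum. The conditional moment generating function of $\sum_i\tilde g(p_i)\sigma_i$ is therefore $I(z,\delta)/I(0,\delta)$, where
\[
I(z,\delta)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm iN(\mu_1+\delta)t}\prod_i\big(1-p_i+p_ie^{z\tilde g(p_i)+\mathrm it}\big)\,dt .
\]
Fix a small $t_0>0$. Since $|1-p+pe^{\mathrm it}|^2=1-2q(1-\cos t)$, the region $|t|>t_0$ contributes $O(e^{-2cN})$ for real $\delta$ and small complex $z$.

Let $I_0$ be the contribution of $|t|\le t_0$. It is analytic in both $z$ and $\delta$. Its phase, as a function of $y=\mathrm it$, is
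\[
\av{\log(1-p+pe^{z\tilde g+y})}-(\mu_1+\delta)y .
\]
For $(z,\delta)$ in a small fixed polydisc, the second derivative of the phase is uniformly close to $v$ near $y=0$. There is thus a unique critical point near zero, with critical value $\tilde\Lambda=\Lambda+O(1/N)$. Translate the segment of integration so that it is centred on this point. The two connecting pieces contribute $O(e^{-2cN})$, after decreasing $c$ if necessary. Shrink the polydisc so that $|\tilde\Lambda|<c/2$. Laplace's method then gives, uniformly for large $N$,
\[
I_0=(2\pi Nv)^{-1/2}e^{N\tilde\Lambda}(1+E_N),\qquad|E_N|\le1/2,
\]
with $E_N$ analytic. At the attainable real values of $\delta$, we also have $I/I_0=1+O(e^{-cN})$. Define $C_{r,N}$ by the formula for $C_r$, with $\Lambda$ replaced by $\tilde\Lambda+N^{-1}\log(1+E_N)$. Taking logarithms and applying Cauchy's estimates in $z$ proves the lemma.
\end{proof}

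\end{document}
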